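# Design sharpening gives the Nadaraya–Watson estimator the integrated risk of local linear regression for rough designs on a cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study what can be gained by moving the design points, without looking at the responses, before the ordinary Nadaraya–Watson estimator is computed. The design density on $[0,1]^d$ is assumed only to be measurable and bounded away from zero and infinity. The regression function is twice continuously differentiable, and the kernel is a compactly supported product kernel such as the Epanechnikov. We construct randomized moves, none longer than a constant multiple of the bandwidth $h$, after which the estimator has the first-order integrated risk of local linear regression. The constants agree and the boundary is included. For Hölder design densities of order $\beta<1$ we show that an improvement in rate requires a root mean squared displacement of order $h^{1+\beta/2}$. The construction attains this order at the optimal bandwidth when $\beta<4/(d+2)$. In one dimension we also show that the usual sharpening formula, with nonrandom bandwidths, misses the optimal rate on these designs, and that no moves remove the boundary bias of the Gaussian kernel.

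## 1. Introduction

The idea of data sharpening is to keep a simple estimator and alter its input. It arose in density estimation (Samiuddin and el Sayyad, 1990; Choi and Hall, 1999; Hall and Minnotte, 2002) and was brought to regression by Choi et al. (2000), who altered the design points, the responses, or both. Much subsequent work concerns the responses, often under the name of boosting (e.g., Di Marzio and Taylor, 2008; Park et al., 2009; Chang and Braun, 2026).

This article is about the design points. The Nadaraya–Watson estimator has two well known defects relative to local linear regression (Chu and Marron, 1991; Fan, 1992). Its bias depends on the variation of the design density, and it is of order $h$ rather than $h^2$ near the boundary. In return its weights are nonnegative, so it avoids the instability of local linear fits (Seifert and Gasser, 1996).

Choi et al. (2000) showed that replacing each design point by a local mean of design points cancels the leading design bias. Their argument expands the design density, so it applies to smooth densities at interior points. Yao and Lee (2009) gave this step its own bandwidth and selected it by unbiased risk estimation. In their experiments, which added design points outside the interval to reduce edge effects, sharpening the design brought little gain, and they recommended sharpening the responses instead. This leaves open whether the limitation lies in the particular formula or in the strategy of moving design points.

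We show that it lies in the formula. For every measurable design density on a cube that is bounded away from zero and infinity, suitable moves give the unchanged Nadaraya–Watson formula the integrated risk expansion of local linear regression, boundary included (Theorems 1 and 2). This holds for a class of compactly supported kernels containing the one used by Yao and Lee (2009). The starting point is an exact identity. If a cluster of design points has the shape of the kernel dilated by $2h$, then moving each point halfway to the centre removes the bias for linear functions. The identity is additive over clusters, and we use it to decompose an irregular design.

We also determine how far the points must move. Each of our kernels has a frequency at which small moves have no first-order effect on the design bias. Consequently, for Hölder densities of order $\beta<1$, moves of root mean squared size $h^{1+\beta/2}$ are necessary. Under a condition on the bandwidth they are also sufficient (Theorem 3). The local mean produces moves of size only $h^{1+\beta}$, and so it misses the optimal rate (Corollary 1). Finally, the boundary result fails for the Gaussian kernel however the points are moved (Theorem 4).

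Several earlier methods combine nonnegative weights with a reduced design bias. Müller and Song (1993) and Mammen and Marron (1997) shift the point of evaluation, and we take from them the aim of reproducing the identity function. Hall and Presnell (1999) and Hall et al. (1999) tilt the weights separately at each point of evaluation. Chen (2000) changes the shape of the kernel near the boundary. All of these change the estimator, whereas here a single altered data set must serve at every point of evaluation. Our mean-preserving replacements of points are martingale couplings in the sense of Strassen (1965). We know of no earlier result of the present kind for rough designs or at the boundary, and of no earlier lower bound on the size of the moves.

Section 2 defines the estimators and gives the identity. Section 3 constructs the moves, and Section 4 states their statistical properties together with the lower bounds. Section 5 concludes. All proofs are in Appendix A.

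## 2. Design-sharpening estimators

Let $(X_j,Y_j)$, $j=1,\dots,n$, be i.i.d. with
$$Y_j=g(X_j)+\varepsilon_j,\qquad E(\varepsilon_j\mid X_j)=0,\qquad \operatorname{Var}(\varepsilon_j\mid X_j)=\sigma^2(X_j),$$
where $X_j$ has density $f$ on $[0,1]^d$. Write $|\cdot|$ for the maximum norm. Except in Theorem 4, the kernel satisfies the following condition.

**(A1)** $K(u)=\prod_i k(u_i)$, where $k$ is a symmetric probability density vanishing outside $(-1,1)$. For some $0\le\gamma<2$, the ratio $k(u)/(1-|u|)^\gamma$ is bounded away from zero and infinity on $(-1,1)$.

The uniform, triangular and Epanechnikov kernels qualify.

A *design sharpening* is a rule that produces points $Z_1,\dots,Z_n$ from $X_1,\dots,X_n$, possibly with randomization independent of the data. The associated estimator and mean squared displacement are
$$\tilde g(x)=\frac{\sum_jK\{(x-Z_j)/h\}Y_j}{\sum_jK\{(x-Z_j)/h\}},\qquad \Delta^2=\frac1n\sum_j|Z_j-X_j|^2, \tag{1}$$
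with $0/0=0$. The risk is $\mathrm{MISE}=E\int_{[0,1]^d}(\tilde g-g)^2$, where the expectation is unconditional. The "$X$-only" estimator of Yao and Lee (2009) is (1) with
$$Z_i=\frac{\sum_jK\{(X_i-X_j)/h_x\}X_j}{\sum_jK\{(X_i-X_j)/h_x\}}. \tag{2}$$
Choi et al. (2000) take $h_x=h$.

It is convenient to measure length in units of $h$. Put
$$T=1/h,\quad m=nh^d,\quad x_j=X_j/h,\quad \Omega_s=[s,T-s]^d,\quad \Omega=\Omega_0,$$
and let $\mu$ place mass $1/m$ at each $x_j$. A *plan* is a finite measure $\pi$ on pairs $(x,z)$, describing mass moved from $x$ to $z$. Define
$$D_\pi(t)=\int K(t-z)\,d\pi,\qquad N_\pi(t)=\int K(t-z)(x-t)\,d\pi .$$

A plan with first marginal $\mu$ defines a design sharpening: draw the $z_j$ independently from the conditional laws $\pi(\cdot\mid x_j)$ and set $Z_j=hz_j$. Writing $E^*$ for expectation over these draws,
$$E^*\sum_jK(t-z_j)=mD_\pi(t),\qquad E^*\sum_jK(t-z_j)(x_j-t)=mN_\pi(t). \tag{3}$$
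The second sum is the numerator of the bias of (1) for linear $g$. We therefore want $N_\pi=0$, a condition that is preserved when plans are added.

**Lemma 1.** *Let $q$ be a finite measure with bounded support. Give $(c,u)$ the measure $q(dc)K(u)\,du$ and put $z=c+u$. Let $\pi$ be a plan whose second marginal is the resulting distribution of $z$. Suppose that under $\pi$ the conditional mean of $x$ given $z$ equals the conditional mean of $c+2u$ given $z$. Then $D_\pi=K*K*q$ and $N_\pi\equiv0$.*

The basic case is $x=c+2u$, in which $z$ is the midpoint of $x$ and the centre $c$. No smoothness of $q$ is needed. Since only conditional means matter, the ideal point $c+2u$ may be replaced by a random design point having that mean.

## 3. Construction of the sharpened design

Fix $0<a<A$ and put $\tau=h^{1/2}/\log(1/h)$. A box is a product of intervals. Call the design *regular* if
$$a\operatorname{vol}(B)\le\mu(B)\le A\operatorname{vol}(B)\quad\text{for every box }B\subset\Omega\text{ with }\operatorname{vol}(B)\ge4^{-d}\tau. \tag{4}$$
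If the design is not regular we leave it unmoved. For the rest of this section it is regular.

**Lemma 2.** *Suppose that the $2^d$ boxes $y+\prod_i\pm[s_i,2s_i]$ lie in $\Omega$ and that $\prod_is_i\ge4^{-d}\tau$. Then every $y'$ with $|y_i'-y_i|\le s_i$ for all $i$ is the mean of a probability measure $\mu'$ that is carried by these boxes and satisfies $\mu'\le\mu/(a\prod_is_i)$.*

We first measure the roughness of the design. For an integer $M\ge T$, divide $\Omega$ into $M^d$ cubic bins of side $r=T/M\le1$. Let $F$ be the histogram, equal to $\mu(\text{bin})/r^d$ on each bin. Let $\operatorname{osc}_sF(y)$ be its maximum minus its minimum over the points of $\Omega$ within distance $s$ of $y$. Call $M$ *admissible* if $a\le F\le A$. By (4), $M=\lceil T\rceil$ is admissible. Choose an admissible $M$ that minimizes
$$\varrho=r+T^{-d}\int_\Omega\operatorname{osc}_7F(y)\,dy .$$

The construction uses a small constant $\kappa$ and a large constant $L$. Put
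$$\eta_0(y)=\begin{cases}\min\{1,\,L(r+\operatorname{osc}_6F(y))\},&y\in\Omega_{13},\\ 1,&y\in\Omega\setminus\Omega_{13},\end{cases}\qquad \eta(x)=\sup_{y\in\Omega}\eta_0(y)e^{-|x-y|/L}.$$
Then
$$r\le\eta_0\le\eta\le1,\qquad \eta(x')\le e^{|x-x'|/L}\eta(x). \tag{5}$$
Roughly, $\eta(x)$ is the fraction of the points near $x$ that will be moved appreciably. The plan is a sum $\pi=\pi_1+\pi_2+\pi_3$.

*The bulk $\pi_1$.* Let $q_1$ have density $F\{1-(1-\kappa)\eta\}$ on $\Omega_6$ and zero elsewhere. Put
$$\nu(z)=\int K(u)q_1(z-u)\,du,\qquad b(z)=\int uK(u)q_1(z-u)\,du .$$
Lemma 1 requires $x$ to have conditional mean $z+b(z)/\nu(z)$. Where $\nu(z)>0$, let $\xi$ be the mean of the design points in the bin of $z$, and set
$$v=z+b/\nu-\xi,\qquad \theta=|v|/2\le1 .$$
Give $z$ the density $\nu$. Given $z$, with probability $1-\theta$ let $x$ be a uniformly chosen design point in the bin of $z$. With probability $\theta$ draw $x$ from the measure of Lemma 2 with $y=\xi$, $s_i=2$ and $y'=\xi+v/\theta$. The conditional mean is then $\xi+v$, as required.

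*The boundary layer $\pi_2$.* Let $q_0$ be Lebesgue measure on $[2-\tau,T-2+\tau]$ plus a unit atom at each endpoint. Let $q_2$ be $\kappa q_0^{\otimes d}$ restricted to the complement of $\Omega_{10}$. Give $(c,u)$ the measure $q_2(dc)K(u)\,du$, and put $z=c+u$ and $y=c+2u$. For $t\in\Omega$ write
$$\delta_i(t)=\min(1,t_i,T-t_i).$$
Let $y^*$ be the Euclidean projection of $y$ on $\Omega_\tau$. If this gives $\prod_i\delta_i(y^*)<\tau$, project on $\Omega_{\tau^{1/d}}$ instead. Draw $x$ from the measure of Lemma 2 with centre and mean $y^*$ and with $s_i=\delta_i(y^*)/4$.

*The remainder $\pi_3$.* Let $\rho$ be $\mu$ minus the first marginals of $\pi_1$ and $\pi_2$. Divide $\Omega$ into equal cubes $Q$ with side between $L$ and $2L$. Let $c_Q$ and $\Sigma_Q$ be the mean and covariance matrix of $\rho$, restricted to $Q$ and normalized. On each $Q$ give $(x,u)$ the measure
$$\{1+2u^{\mathsf T}\Sigma_Q^{-1}(x-c_Q)\}\,\rho(dx)\,K(u)\,du, \tag{6}$$
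and put $z=c_Q+u$.

**Theorem 1.** *Assume (A1). There are positive constants $\kappa,L,C,h_0$, depending only on $d,k,a,A$, such that for $h\le h_0$ and every regular design, $\pi$ is a nonnegative measure with first marginal $\mu$, and*

(a) *$|Z_j-X_j|\le Ch$ for every $j$;*

(b) *$E^*\sum_jK\{(x-Z_j)/h\}(X_j-x)=0$ for every $x\in[3h,1-3h]^d$;*

(c) *$E^*\Delta^2\le Ch^2(h+\varrho)$.*

## 4. Theoretical properties

We return to random designs, under the following assumptions.

**(A2)** $f$ is measurable and $2a\le f\le A/2$ on $[0,1]^d$.

**(A3)** The bandwidth $h=h_n$ is nonrandom, $h\to0$, and $nh^{d+1}\ge1$.

Assumption (A3) allows the optimal order $h\asymp n^{-1/(d+4)}$. Put $k_2=\int u^2k(u)\,du$ and
$$g^\circ(x)=g(x)+\frac{k_2h^2}{2}\operatorname{tr}\nabla^2g(x)+\frac1{nh^df(x)}\sum_jK\Big(\frac{x-X_j}{h}\Big)\varepsilon_j .$$
This is the classical first-order expansion of the local linear estimator at interior points (Fan, 1992; Ruppert and Wand, 1994).

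**Theorem 2.** *Assume (A1)–(A3), and let $\tilde g$ be the estimator (1) with the moves of Section 3.*

(i) *For all large $n$, $\mathrm{MISE}\le C\{h^4+(nh^d)^{-1}\}$, uniformly over $f$ satisfying (A2), over $\sigma^2\le1$, and over $g\in C^2([0,1]^d)$ whose derivatives of orders $0,1,2$ are bounded by one.*

(ii) *Fix $f$, a bounded $\sigma^2$, and $g\in C^2([0,1]^d)$. Then $E\Delta^2=o(h^2)$ and*
$$E\int_{[0,1]^d}(\tilde g-g^\circ)^2=o\{h^4+(nh^d)^{-1}\}. \tag{7}$$
*Consequently*
$$\mathrm{MISE}=\frac{k_2^2h^4}{4}\int(\operatorname{tr}\nabla^2g)^2+\frac{\int K^2}{nh^d}\int\frac{\sigma^2}{f}+o\{h^4+(nh^d)^{-1}\}. \tag{8}$$

Thus $\tilde g$ attains the rate $n^{-4/(d+4)}$ over the whole cube. Wherever its denominator is positive, it is an average of responses observed within distance $Ch$. The same moves serve for every response variable. Applied to the indicators $1\{Y_j\le y\}$, for example, they give a conditional distribution estimator that is monotone in $y$ and takes values in $[0,1]$.

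We next ask how small the moves can be. For $0<\beta<1$, let $\mathscr F_\beta$ be the class of densities on $[0,1]^d$ with $1/2\le f\le2$ and $|f(x)-f(x')|\le|x-x'|^\beta$.

**Theorem 3.** *Assume (A1) and (A3). There are constants $C,c_0>0$ such that the following hold for all large $n$.*

(i) *If $nh^{d+(d+2)\beta}\ge(\log n)^2$, the moves of Section 3 with $a=1/4$ and $A=4$ satisfy $\sup_{\mathscr F_\beta}E\Delta^2\le Ch^{2+\beta}$.*

(ii) *Let $g(x)=1+x_1$ and $\sigma^2\equiv1$. Every design sharpening with $\sup_{\mathscr F_\beta}E\Delta^2\le c_0h^{2+\beta}$, even one that knows $f$, satisfies*
$$\sup_{\mathscr F_\beta}\mathrm{MISE}\ge c_0\{h^{2+2\beta}+(nh^d)^{-1}\}.$$

For $h\asymp n^{-1/(d+4)}$ the condition in (i) holds when $\beta<4/(d+2)$, and hence for every $\beta<1$ when $d\le2$. In these cases there is a threshold. A large multiple of $h^{2+\beta}$ in mean squared displacement suffices for the rate $n^{-4/(d+4)}$. With a small multiple, the squared bias remains of order at least $h^{2+2\beta}$, which is its order in the interior when no point is moved.

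The obstruction is a design density that oscillates at frequency $\omega/h$, where $\omega$ is the first positive critical point of $\omega\mapsto\omega\int k(u)\cos(\omega u)\,du$. For the Epanechnikov kernel $\omega\approx2.08$. The second bandwidth in (2) does not overcome it.

**Corollary 1.** *Let $d=1$, let $k$ be the Epanechnikov kernel, and take $g$ and $\sigma^2$ as in Theorem 3(ii). For all nonrandom sequences $h\to0$ and $0<h_x\le1/8$, the estimator given by (1) and (2) satisfies*
$$\liminf_{n\to\infty}n^{(2+2\beta)/(3+2\beta)}\sup_{\mathscr F_\beta}\mathrm{MISE}>0 .$$

As $\beta\downarrow0$ this exponent tends to $2/3$, compared with $4/5$ in Theorem 2.

Near the boundary our construction relies on the edge of the kernel's support. The outermost points are moved inwards by almost $h$, so that a window centred near the boundary sees only those points. No comparable device exists for the Gaussian kernel.

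**Theorem 4.** *Let $d=1$ and let $K$ be the standard normal density. There is an absolute constant $c_0>0$ such that for all $n\ge3$, $1/n\le h\le1$, $X_j\in[0,1]$ and $Z_j\in\mathbb R$,*
$$\int_0^1\left[\frac{\sum_jK\{(x-Z_j)/h\}X_j}{\sum_jK\{(x-Z_j)/h\}}-x\right]^2dx\ge\frac{c_0h^3}{(\log n)^{3/2}} .$$

The left side is the integrated squared bias for $g(x)=x$. Hence, with the Gaussian kernel and $h\asymp n^{-1/5}$, expansion (8) fails for every design sharpening.

## 5. Conclusion

Under (A1)–(A3), moving the design points is enough to remove both first-order defects of the Nadaraya–Watson estimator in integrated risk, and no smoothness of the design density is needed. On rough designs the required moves are of larger order than those given by the local mean.

The results have limits. The boundary statement concerns integrated risk on a cube, and not pointwise risk at a boundary point. The constants $\kappa$ and $L$ were chosen for ease of proof, and finite-sample performance has not been studied. The estimator is linear in the responses, so for constant $\sigma^2$ the unbiased risk estimate of Yao and Lee (2009) applies to it. We have not proved that the resulting bandwidth is asymptotically optimal.

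## Appendix A. Proofs

**Proof of Lemma 1.** The formula for $D_\pi$ is immediate. Conditioning on $z$ gives
$$N_\pi(t)=\int q(dc)\int K(t-c-u)K(u)(c+2u-t)\,du .$$
The substitution $u\mapsto t-c-u$ exchanges the two kernel factors and changes the sign of the third factor. The inner integral is therefore zero. □

**Proof of Lemma 2.** By (4) each box has mass at least $a\prod_is_i$. The means of the normalized restrictions of $\mu$ to the boxes lie one in each closed orthant with vertex $y'$. For any vector $w$, one of these means $\xi$ therefore satisfies $w^{\mathsf T}(\xi-y')\le0$. So no hyperplane strictly separates $y'$ from them, and $y'$ lies in their convex hull. Let $\mu'$ be the corresponding mixture of the normalized restrictions. Taking the mixing weights of least Euclidean norm makes the choice measurable. □

**Proof of Theorem 1.** Take $\kappa\le1/4$ and $L\ge6/\kappa$, and take $h_0$ so small that $T\ge\max(L,30)$ and $\tau<1$. In Steps 1 and 2, constants do not depend on $\kappa$ or $L$.

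Both uses of Lemma 2 are valid. In $\pi_1$ we have $z\in\Omega_5$ and $\xi\in\Omega_4$. In $\pi_2$ we have $2s_i=\delta_i(y^*)/2$ and $\prod_i\delta_i(y^*)\ge\tau$.

*Step 1: the unused mass.* Write the first marginals of $\pi_1$ and $\pi_2$ as $\lambda_1\mu$ and $\lambda_2\mu$. We show that at each design point
$$\eta/2\le1-\lambda_1-\lambda_2\le2\eta . \tag{9}$$

Under $\pi_2$ the point $y$ lies in $[-\tau,T+\tau]^d\setminus\Omega_{12}$ and has Lebesgue density at most $C\kappa$. The projection changes its $i$th coordinate by at most $2\delta_i(y^*)$. A design point $x$ can be drawn for $y$ only if $|x_i-y_i^*|\le\delta_i(y^*)/2$ for all $i$. In that case
$$\delta_i(y^*)/2\le\delta_i(x)\le3\delta_i(y^*)/2,\qquad |x_i-y_i|\le5\delta_i(x).$$
The set of such $y$ has volume at most $10^d\prod_i\delta_i(x)$. For each of them Lemma 2 gives $(d\mu'/d\mu)(x)\le6^d/\{a\prod_i\delta_i(x)\}$. Hence $\lambda_2\le C\kappa$. Also $\lambda_2=0$ on $\Omega_{13}$.

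Under $\pi_1$ we have $|x-z|\le5$ and $\theta\nu\le(|b|+r\nu)/2$. If $B$ is the bin of $x$, then
$$\lambda_1(x)=\frac1{F(x)r^d}\int_B(1-\theta)\nu\,dz+\lambda'(x),\qquad 0\le\lambda'(x)\le\frac{5^d}a\sup_{|z-x|\le5}\theta(z)\nu(z). \tag{10}$$

Suppose that $\eta(x)=1$. Within distance $6$ of $x$, (5) gives $\eta\ge1-\kappa$ and so $q_1\le2\kappa A$. By (10), $\lambda_1(x)+\lambda_2(x)\le C\kappa$. Fix $\kappa$ so that this is at most $1/2$. Then (9) holds at $x$.

Now let $x\in\Omega$ be any point with $\eta(x)<1$. Then $\eta_0(x)<1$, so $x\in\Omega_{13}$ and $r+\operatorname{osc}_6F(x)\le\eta(x)/L$. For $|c-x|\le6$, (5) gives $|\eta(c)-\eta(x)|\le12\eta(x)/L$, and therefore $|q_1(c)-q_1(x)|\le C\eta(x)/L$. Since $\int uK(u)\,du=0$, it follows that for $|z-x|\le5$,
$$|\nu(z)-q_1(x)|+|b(z)|+\theta(z)\nu(z)\le C\eta(x)/L . \tag{11}$$
If $x$ is a design point, then $\lambda_2(x)=0$, and (10) gives
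$$|\lambda_1(x)-1+(1-\kappa)\eta(x)|\le C\eta(x)/L .$$
This proves (9) for large $L$.

*Step 2: the remainder.* By (9), $\rho$ is nonnegative. By (5), its density with respect to $\mu$ varies by a factor of at most $4e^2$ on each $Q$.

Let $Q$ have side $\ell$, and consider its $2^d$ corner subcubes of side $\ell/4$. By (4), each carries at least the fraction $a/(4^{d+1}e^2A)$ of $\rho(Q)$. For any Euclidean unit vector $w$, there are two opposite corner subcubes on which the values of $w^{\mathsf T}x$ are separated by at least $\ell/2$. On one of them $|w^{\mathsf T}(x-c_Q)|\ge\ell/4$. Hence $w^{\mathsf T}\Sigma_Qw\ge L^2/C$, and
$$|2u^{\mathsf T}\Sigma_Q^{-1}(x-c_Q)|\le C/L\qquad(x\in Q,\ |u|\le1).$$
Fix $L$ large enough for Step 1 and for this bound to be at most one. Then (6) is nonnegative.

Integrating (6) over $u$ shows that its $x$-marginal is $\rho$ on $Q$. So $\pi$ has first marginal $\mu$. Integrating over $x$ shows that $u$ has density $\rho(Q)K$ and that the conditional mean of $x$ given $u$ is $c_Q+2u$. Lemma 1 therefore applies to $\pi_3$. Moreover, $c_Q+2u$ is a mean of points of $Q$ for every $u\in(-1,1)^d$. Hence $c_Q\in\Omega_2$, and $z\in Q\cap\Omega_1$.

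*Step 3: parts (a) and (b).* The three plans move mass by at most $5$, $4$ and $2L$, respectively. This proves (a).

Lemma 1 gives $N_{\pi_1}=N_{\pi_3}=0$ and
$$N_{\pi_2}(t)=\iint K(t-c-u)(y^*-y)K(u)\,du\,q_2(dc).$$
Only points with $|y-t|\le2$ contribute. We have $y^*=y$ unless some coordinate of $y$ is outside $[1,T-1]$. The second projection is used only if at least two coordinates are. Thus
$$|N_\pi(t)|\le e(t)D_\pi(t), \tag{12}$$
where $e(t)$ equals $0$, $2\tau$ or $2\tau^{1/d}$ according as none, one, or several of the coordinates of $t$ are outside $[3,T-3]$. Together with (3), this proves (b).

We record two further bounds for later use. Put $P(t)=\prod_i\{\delta_i(t)+\tau\}$. For $t\in\Omega$ and every destination $z$ of the plan,
$$K(t-z)\le CP(t)^\gamma,\qquad D_\pi(t)\ge P(t)^{2\gamma+1}/C . \tag{13}$$
The first follows from (A1), because every destination lies in $\Omega_{1-\tau}$.

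For the second, $q_1\ge\kappa a$ on $\Omega_6$, so $D_\pi\ge\kappa a$ on $\Omega_8$. Outside $\Omega_8$,
$$D_\pi(t)\ge D_{\pi_2}(t)=\kappa\prod_i(k*k*q_0)(t_i).$$
If $1\le t_i\le T-1$, the Lebesgue part of $q_0$ bounds the $i$th factor below by a positive constant. If $t_i<1$, the atom at $2-\tau$ contributes $(k*k)(2-\tau-t_i)$, which is at least $(t_i+\tau)^{2\gamma+1}/C$ by (A1). The other endpoint is symmetric.

*Step 4: part (c).* We have $\theta\nu\le C\eta$ everywhere. This follows from (11) where $\eta<1$, and from $\nu\le A$ where $\eta=1$. The mass of $\pi_2$ is at most $CT^{d-1}\le C\int_\Omega\eta$. By (9), (5) and (4), the mass of $\pi_3$ is at most $2\int\eta\,d\mu\le C\int_\Omega\eta$. All remaining mass stays in its own bin, and $r^2\le\eta$. Hence
$$E^*\Delta^2=h^2T^{-d}\int|x-z|^2\,d\pi\le Ch^2T^{-d}\int_\Omega\eta .$$

If $y,y'\in\Omega$ and $|y-y'|\le1$, then $\eta_0(y)\le\eta_1(y')$, where
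$$\eta_1=1_{\Omega\setminus\Omega_{14}}+L(r+\operatorname{osc}_7F).$$
Averaging over such $y'$ gives $\eta(x)\le C\int_\Omega\eta_1(y')e^{-|x-y'|/L}\,dy'$. Therefore $\int\eta\le C\int\eta_1\le CT^d(h+\varrho)$. □

**Proof of Theorem 2.** *Regularity.* By (A3), $m\ge1/h\to\infty$ and $m\tau\ge n^{1/(2d+2)}/\log n$. Each box in (4) has expected count at least $m\tau/C$. On the original scale it lies between two boxes with corners on a grid of mesh $n^{-2}$, whose volumes differ by $O(n^{-2})$. There are polynomially many grid boxes. By (A2), Chernoff's bound and the union bound, the design is regular with probability $1-O(n^{-3})$, uniformly in $f$.

Given the $X_j$ and $Z_j$, the mean squared error of $\tilde g$ is always bounded, and that of $g^\circ$ is $O(n)$. Irregular designs therefore contribute $O(n^{-2})$ to the risks below, and we may ignore them.

*Part (i).* Condition on a regular design and fix $t\in\Omega$. Put
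$$V_j=K(t-z_j),\quad S=\sum_jV_j,\quad U=\sum_jV_j(x_j-t),\quad G=\{S\ge mD_\pi(t)/2\}.$$
On $G$, with $w_j=V_j/S$,
$$\tilde g(ht)-g(ht)=h\nabla g(ht)^{\mathsf T}U/S+\sum_jw_j(R_j+\varepsilon_j), \tag{14}$$
where $R_j=g(X_j)-g(ht)-\nabla g(ht)^{\mathsf T}(X_j-ht)$. If $V_j>0$, Theorem 1(a) gives $|x_j-t|\le C$, and so $|R_j|\le Ch^2$.

Let $H(t)=m^{-1}P(t)^{-\gamma-1}$. By (3) and (13),
$$\sum_jE^*V_j^2\le CH(t)\{mD_\pi(t)\}^2 .$$
The $z_j$ are independent, so a bound of the same form holds for the variances of $S$ and of the coordinates of $U$. Chebyshev's inequality and (12) give
$$E^*1_{G^c}\le CH,\qquad E^*1_G\sum_jw_j^2\le CH,\qquad E^*1_G|U/S|^2\le C\{e(t)^2+H\}. \tag{15}$$
The mean squared error at $ht$ is therefore at most $C\{h^4+h^2e(t)^2+H(t)\}$.

By the choice of $\tau$, and because $\gamma<2$,
$$h^d\int_\Omega e(t)^2dt\le C(h\tau^2+h^2\tau^{2/d})=o(h^2),$$
$$h^d\int_{\Omega\setminus\Omega_8}P(t)^{-\gamma-1}dt\le Ch\tau^{-\gamma}\log(1/\tau)=o(1).$$
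Since $P\ge1$ on $\Omega_8$, part (i) follows. These bounds also show that the strip $\Omega\setminus\Omega_8$ contributes $o(h^4+1/m)$ to the risk of $\tilde g$. The same holds for $g^\circ$, because the strip has relative volume $O(h)$.

*Part (ii): the displacement.* Fix $r_0\in(0,1)$ and take $M=\lceil T/r_0\rceil$. For small $h$ this is admissible on every regular design. Its histogram satisfies
$$\operatorname{osc}_7F(y)\le2(2/r_0)^d\int_{y'\in\Omega,\ |y'-y|\le8}|F(y')-f(hy)|\,dy' .$$
Extend $f$ by zero. The average of the right side over $y$ is at most a constant, depending on $r_0$, times
$$\|F(\cdot/h)-f\|_1+\sup_{|v|\le8h}\|f(\cdot+v)-f\|_1 .$$
The first term tends to zero in mean by the $L_1$ consistency of histograms, since $M\to\infty$ and $M^d/n\to0$. The second tends to zero by continuity of translation. As $r_0$ is arbitrary, Theorem 1(c) gives $E\Delta^2=o(h^2)$.

*Part (ii): the expansion.* Let $t\in\Omega_8$. Here $e(t)=0$ and $D_\pi(t)\ge\kappa a$. By Chernoff's bound $G^c$ has probability at most $\exp(-m/C)$, and its contribution is negligible. Put
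$$K_j=K(t-x_j),\qquad w_j^\circ=\frac{K_j}{mf(ht)},\qquad \zeta(t)=m\,1_G\sum_j(w_j-w_j^\circ)^2 .$$
By (4) and Theorem 1(a), at most $Cm$ indices have $V_j+K_j>0$. Let $\hat g^\circ=g(ht)+\sum_jw_j^\circ(R_j+\varepsilon_j)$. By (14), (15) and the Cauchy–Schwarz inequality,
$$E\big[1_G\{\tilde g(ht)-\hat g^\circ\}^2\mid X_1,\dots,X_n\big]\le C\{h^2/m+(h^4+1/m)E^*\zeta(t)\}.$$

Write $w_j-w_j^\circ=(V_j-K_j)/S+K_j\{1/S-1/(mf(ht))\}$. Since $S\ge m/C$ on $G$, another use of the Cauchy–Schwarz inequality gives
$$\zeta(t)\le\frac Cm\sum_j(V_j-K_j)^2+C\Big\{\frac1m\sum_jK_j-f(ht)\Big\}^2 .$$
Integrate against $h^d\,dt$ and take expectations. The first term is then at most
$$\frac Cn\sum_jE\|K(\cdot-z_j)-K(\cdot-x_j)\|_2^2 .$$
This tends to zero, because translation is continuous in $L_2$ and $E\Delta^2/h^2\to0$. The second term tends to zero by the $L_2$ consistency of the kernel density estimator of a bounded density.

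Finally, $\sum_jw_j^\circ R_j$ is unconditionally a sum of i.i.d. terms. Its variance is $O(h^4/m)$, and its mean at $x=ht$ is
$$\frac{h^2}{2f(x)}\int K(u)f(x+hu)\,u^{\mathsf T}\nabla^2g(x)u\,du+o(h^2),$$
uniformly in $x$. By continuity of translation, this differs from $k_2h^2\operatorname{tr}\nabla^2g(x)/2$ by $o(h^2)$ in $L_2$. This proves (7).

The noise term of $g^\circ$ has mean zero and variance $m^{-1}f(x)^{-2}\int K(u)^2(\sigma^2f)(x+hu)\,du$. Integrating, and using continuity of translation once more, gives (8). □

**Proof of Theorem 3.** *Part (i).* Take $M=\lceil h^{-1-\beta}\rceil$, so that $r\le h^\beta$. By Bernstein's inequality, $\max|F-EF|\le h^\beta$ outside an event of probability at most
$$2M^d\exp(-nM^{-d}h^{2\beta}/C)=O(1/n).$$
Outside that event $M$ is admissible and $\operatorname{osc}_7F\le Ch^\beta$, so $\varrho\le Ch^\beta$. Since $\Delta\le Ch$ always, Theorem 1(c) gives the claim.

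*Part (ii): the variance.* Let $n(x)=\#\{j:|Z_j-x|<h\}$. Given the $X_j$ and $Z_j$, the variance of $\tilde g(x)$ is at least $1/n(x)$ if $n(x)>0$. If $n(x)=0$, its squared error is $g(x)^2\ge1$. Since $\int n(x)\,dx\le2^dnh^d$, Jensen's inequality gives
$$\mathrm{MISE}\ge(1+2^dnh^d)^{-1} \tag{16}$$
for every $h$ and every design sharpening.

*The critical frequency.* Let $\hat k(\omega)=\int k(u)\cos(\omega u)\,du$. The derivative of $\omega\hat k(\omega)$ equals one at the origin. If it had no positive zero, then $\hat k$ would be positive, with $\hat k(\omega)\ge\hat k(1)/\omega$ for $\omega\ge1$. This is impossible, because $\int\hat k(\omega)e^{-\epsilon\omega^2}d\omega\le2\pi\sup k$ for every $\epsilon>0$.

From now on let $\omega$ be the first positive zero of this derivative. Then $\hat k(\omega)>0$ and $\hat k'(\omega)=-\hat k(\omega)/\omega\ne0$. Define
$$\psi(s)=\int k(u)(s-u)e^{\mathrm i\omega(u-s)}du=e^{-\mathrm i\omega s}\{s\hat k(\omega)+\mathrm i\hat k'(\omega)\}.$$
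We have $\psi(0)\ne0$ and $\psi'(0)=\hat k(\omega)+\omega\hat k'(\omega)=0$. Since $\psi$ grows at most linearly,
$$|\psi(s)-\psi(0)|\le Cs^2\qquad(s\in\mathbb R). \tag{17}$$

*A deterministic bound on the bias.* Put $s_j=(X_j-Z_j)/h$. Let $J$ be the set of $j$ for which $X_j$ or $Z_j$ lies in $[1/4,3/4]^d$, and let
$$\bar s=\frac1n\sum_{j\in J}|s_j|^2\le\Delta^2/h^2 .$$
On the original scale define
$$D_n(x)=\frac1m\sum_jK\Big(\frac{x-Z_j}h\Big),\qquad N_n(x)=\frac1m\sum_jK\Big(\frac{x-Z_j}h\Big)(X_{j1}-x_1).$$
If $B_n$ is the bias of $\tilde g$ given the $X_j$ and $Z_j$, then $N_n=B_nD_n$.

Fix a smooth nonzero function $\chi$ with $0\le\chi\le1$ and support in $[1/3,2/3]^d$. In the $j$th term of $\int\chi N_ne^{\mathrm i\omega x_1/h}dx$, substitute $x=X_j+h(u-s_j)$. Replacing $\chi(x)$ by $\chi(X_j)$ changes that term by at most $Ch^2(1+|s_j|)^2/n$. For small $h$, the terms with $j\notin J$ vanish both before and after the replacement. By (17),
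$$\Big|\int\chi N_ne^{\mathrm i\omega x_1/h}dx-h\psi(0)\Phi\Big|\le C(h\bar s+h^2),\qquad \Phi=\frac1n\sum_j\chi(X_j)e^{\mathrm i\omega X_{j1}/h}. \tag{18}$$

To pass from $N_n$ to $B_n$ we must handle places where $D_n$ is large. Suppose that the design is regular with $a=1/4$ and $A=4$. Cover the support of $\chi$ by grid cubes $I$ of side $h$, and let $I^+$ be the concentric cube of side $3h$. By (4), at most $4\cdot5^dm$ indices have $Z_j\in I^+$ and $|s_j|\le1$.

Put $C_1=8\cdot5^d\sup K$. If $D_n>C_1$ somewhere in $I$, then at least half of the indices with $Z_j\in I^+$ have $|s_j|>1$. In that case
$$\int_I|N_n|\le\frac hn\sum_{Z_j\in I^+}(1+|s_j|)\le\frac{4h}n\sum_{Z_j\in I^+}|s_j|^2 .$$
For small $h$ all these indices belong to $J$, and the cubes $I^+$ have bounded overlap. On the remaining cubes $|N_n|\le C_1|B_n|$. With (18), we obtain
$$C_1\int|B_n|\ge h|\psi(0)||\Phi|-C(h\bar s+h^2). \tag{19}$$

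*The design.* Let $f_h$ be the density proportional to $1+c_1h^\beta\cos(\omega x_1/h)$. For a small constant $c_1>0$ it belongs to $\mathscr F_\beta$. Under $f_h$, integration by parts gives
$$E\Phi=\tfrac12c_1h^\beta\int\chi+O(h).$$
The design is regular with probability $1-O(n^{-3})$, and $|\Phi|\le1$. Take expectations in (19) and use $\beta<1$. We find a constant $c_2>0$ such that, under $f_h$ and for large $n$,
$$E\bar s\le c_2h^\beta\quad\Longrightarrow\quad \mathrm{MISE}\ge\Big(E\int|B_n|\Big)^2\ge c_2h^{2+2\beta}. \tag{20}$$
Together with (16), this proves (ii). □

**Proof of Corollary 1.** If $nh^{2+\beta}<\log n$, then (16) alone gives $\mathrm{MISE}\ge n^{-(1+\beta)/(2+\beta)}/(C\log n)$, which is stronger than the claim. So assume that $nh^{2+\beta}\ge\log n$. Then (A3) holds. Take $f=f_h$.

Every $i\in J$ has $X_i\in[1/8,7/8]$, because (2) moves points by at most $h_x$. Condition on such an $X_i=x$. The displacement $Z_i-X_i$ is a ratio with numerator $\sum_{j\ne i}k\{(x-X_j)/h_x\}(X_j-x)$. This numerator has variance at most $Cnh_x^3$, and its mean is
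$$(n-1)h_x^2\int uk(u)f_h(x+h_xu)\,du .$$
The constant part of $f_h$ contributes zero. Integrating the oscillating part by parts bounds the mean by $Cnh_xh^{1+\beta}$ in absolute value.

By Chebyshev's inequality, the denominator exceeds $nh_x/C$ except with probability at most $C/(nh_x)$. On the exceptional event the displacement is at most $h_x$. Hence
$$E\{(Z_i-X_i)^2\mid X_i=x\}\le C(h^{2+2\beta}+h_x/n).$$
It follows that $E\bar s\le C\{h^{2\beta}+(nh^2)^{-1}\}=o(h^\beta)$. By (20) and (16),
$$\mathrm{MISE}\ge\{h^{2+2\beta}+(nh)^{-1}\}/C\ge n^{-(2+2\beta)/(3+2\beta)}/C .\qquad\square$$

**Proof of Theorem 4.** Let $\phi(x)$ be the weighted mean in the statement. If the theorem fails, there is a sequence of configurations, together with numbers $\epsilon\to0$, along which the integral is at most $\epsilon^4h^3(\log n)^{-3/2}$. Put $\ell=\epsilon h(\log n)^{-1/2}$. Then $\phi(\ell y)/\ell\to y$ in $L_2(0,1)$.

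The weight of $Z_j$ at $x$ is proportional to $\exp\{xZ_j/h^2-Z_j^2/(2h^2)\}$. Split the points into those with $Z_j>0$ and those with $Z_j\le0$. Let $Z_+$ and $Z_-$ be the members of the two groups nearest the origin, and put $R=h(\epsilon^{-1}\log n)^{1/2}$.

Let $0\le x\le\ell$ and let $\epsilon$ be small. A point farther than $R$ from the $Z_\pm$ of its group has weight at most $\exp\{-R^2/(4h^2)\}$ times the weight of that $Z_\pm$. Deleting all such points changes $\phi$ by at most $n^{1-1/(4\epsilon)}$. This is $o(\ell)$, since $\ell\ge\epsilon n^{-2}$ and $n\ge3$.

For the remaining points, replace $\exp(xZ_j/h^2)$ by $\exp(xZ_\pm/h^2)$. Since $\ell R/h^2=\epsilon^{1/2}$, each weight changes by a factor $1+o(1)$, uniformly. Because every $X_j\ge0$, so does the weighted mean. Hence there are functions
$$\varphi(y)=\frac{b_-+b_+e^{\lambda(y-y_0)}}{1+e^{\lambda(y-y_0)}},\qquad b_\pm\ge0,\quad \lambda>0,$$
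that converge to $y$ in measure on $(0,1)$. The case of an empty group corresponds to $b_-=b_+$. Each $\varphi$ is monotone. So the convergence is pointwise on $(0,1)$, and eventually $b_+>b_-$.

Since $b_-\ge0$, we have $\varphi'\le\lambda\varphi$. If $\lambda\le\lambda_0$ along a subsequence, then in the limit $1/2\le e^{\lambda_0}y$ for every $y\in(0,1/2)$, which is false. Thus $\lambda\to\infty$.

Now $\varphi'(y)$ lies within a factor four of a constant multiple of $e^{-\lambda|y-y_0|}$. If $y_0\ge1/2$, the increment of $\varphi$ over $[0.1,0.2]$ is at most $4e^{-0.3\lambda}$ times its increment over $[0.4,0.5]$. If $y_0<1/2$, the same holds with $[0.8,0.9]$ and $[0.5,0.6]$ in place of these intervals. But all four increments converge to $0.1$, a contradiction. □
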